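# Free Boundaries at a Jump of the Source and Optimal Liquidation at a Distress Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the default intensity of a firm jumps at a critical level of its credit index, optimal liquidation leads to an obstacle problem whose source is discontinuous across a hypersurface. We analyze this obstacle problem in every dimension, for uniformly elliptic operators with Hölder principal coefficients and positive, piecewise Hölder sources with a nonzero jump. At each free boundary point of the interface the blow-up is unique and is of one of three types. Unless the contact set has zero density there, the free boundary is tangent to the interface, however small the jump. The contact is either of power order or follows an explicit logarithmic law. Near points where the positivity set lies on the side of the smaller source, the free boundary is $C^{1,\log}$, and this is sharp. For liquidation with Brownian credit factors imperfectly correlated with the price, only the logarithmic case occurs, provided waiting is strictly costly on the healthy side. At distance $\varepsilon$ from the critical level the selling price then moves like $\varepsilon\log(1/|\varepsilon|)$, and we compute the constant on each side.

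## 1 Introduction

An investor who sells a large position must balance the impact of the sales against the risk of waiting; see Almgren and Chriss [1] and, for multiplicative impact, Guo and Zervos [13]. Hernández-Hernández, Moreno-Franco and Pérez [14] added the risk of default. In their model, which follows Ettinger et al. [11], the default intensity is switched on while a Brownian credit index lies below a level $b$. They find one selling threshold for each regime. The function they obtain jumps at $b$, so it is not the value function (Remark 3.2). The question of how the optimal policy passes from one regime to the other therefore remains.

This question is not particular to liquidation. A jump in the discount rate or running cost of a stopping problem leads to an obstacle problem with a discontinuous source. In one dimension such problems can often be solved directly; see Rüschendorf and Urusov [19] and, for dividends, Bodnariu et al. [7]. In higher dimension, Lipschitz stopping boundaries were obtained by De Angelis and Stabile [10] for regular data. The theory of Caffarelli [8, 9] was extended to Dini continuous sources by Blank [6], who also showed that continuity of the source is not enough for a $C^1$ boundary. These results do not describe the points where the free boundary meets a jump.

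We describe all such points in Theorem 3.3, assuming that the source is positive and piecewise Hölder. Suppose that it equals $p$ just above the interface and $q>p$ just below. Leave aside the singular points, where the contact set has zero density, and the points of power-order tangency. At every other point, in coordinates where the principal part of the operator is the Laplacian, the free boundary has the form
$$
p\,z_n^+-q\,z_n^-=\frac{\pi pq}{q-p}\,\frac{e\cdot z'}{\log(1/|z|)}+O\Big(\frac{|z|}{\log^{3/2}(1/|z|)}\Big),\qquad |e|=1 .
$$
The coefficient depends neither on the solution nor on the dimension. Theorem 3.4 uses this law to find the singularity of the optimal selling price at $b$. In the model of [14] it applies whenever the correlation lies in $(-1,1/2)$, and for any correlation in $(-1,1)$ if the intensity is small. We do not treat a source that vanishes at the contact point, perfect correlation, or time-dependent barriers.

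The closest earlier work is that of Savin and Yu [20] on three membranes, where the source jumps across a second free boundary. They found stable and unstable half-space profiles, and optimal $C^{1,\log}$ regularity near the stable ones. Their list of profiles is shown there to be exhaustive only in the plane. For a fixed interface we obtain a complete list in all dimensions, allow variable coefficients, and identify the exact asymptotic shape. Tangential contact with a fixed Dirichlet boundary was proved by Shahgholian and Uraltseva [21].

Our proof adapts the monotonicity formulas of Weiss [23] and Monneau [16], and the classification of blow-ups through directional derivatives [17]. From Andersson, Shahgholian and Weiss [2] we take the idea of following a projection onto quadratic harmonics across scales. The main new step locates the free boundary accurately enough to give a closed equation for that projection.

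Section 2 sets out the market. Section 3 reduces the control problem to an obstacle problem and contains the two main theorems. Section 4 gives an explicit solution. Theorem 3.3 is proved in the Appendix.

## 2 Market impact model

Let $W=(W^1,\dots,W^d)$ be a Brownian motion started at $w\in\mathbb R^d$, and let $W^0$ be an independent standard Brownian motion. We use their augmented filtration. The coordinate $W^1$ is the credit index, and the others are further credit factors.

**Default time.** Let $\Lambda_\pm:\mathbb R^d\to[0,\infty)$ be bounded and $L$-Lipschitz, with $\Lambda_->\Lambda_+$ on $\{w_1=b\}$. Put
$$
\Lambda=\Lambda_+\mathbf 1_{\{w_1\ge b\}}+\Lambda_-\mathbf 1_{\{w_1<b\}},\qquad \tilde h(t)=\delta t+\int_0^t\Lambda(W_s)\,ds .
$$
Default occurs when $\int_0^t\Lambda(W_s)\,ds$ exceeds an independent unit exponential variable. The model of [14] is the case $d=1$, $\Lambda_+=0$, $\Lambda_-=\lambda$. Note that
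$$
\Lambda(w+v)\le\Lambda(w)+L|v|\qquad\text{if } v_1\ge0. \tag{2.1}
$$

**Investor's position.** The investor starts with $y$ shares. A strategy $\xi\in\mathcal A(y)$ is an adapted, non-decreasing, left-continuous process with $\xi_0=0$ and $\xi\le y$. The remaining position is $Y=y-\xi$.

**Stock price process.** Fix $\sigma,\gamma>0$, $\rho\in\mathbb R^d$ with $|\rho|<1$, and $\delta>\max\{\mu,0\}$. The unaffected and actual prices before default are
$$
X^0_t=x\exp\Big\{\big(\mu-\tfrac{\sigma^2}{2}\big)t+\sigma\rho\cdot(W_t-w)+\sigma\sqrt{1-|\rho|^2}\,W^0_t\Big\},\qquad \tilde X_t=X_t^0e^{-\gamma\xi_t}.
$$
Sales yield $\tilde X_t\circ d\xi_t=-\gamma^{-1}X^0_t\,d(e^{-\gamma\xi_t})$ and cost $C^{\mathsf s}>0$ per share. At default, trading stops and the investor pays $K\tilde XY$, where $K>0$.

## 3 Stochastic control problem

With the default time integrated out as in [14], the value function is $V(x,y,w)=\sup_{\xi\in\mathcal A(y)}J(\xi)$, where
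$$
J(\xi)=\mathbb E\int_{[0,\infty)}e^{-\tilde h(t)}\big[\tilde X_t\circ d\xi_t-C^{\mathsf s}d\xi_t-\Lambda(W_t)K\tilde X_tY_t\,dt\big].
$$
Set $k(y)=K(1+\gamma y)$. The marginal cost of waiting and the value of the option to wait are
$$
f(x,y,w)=(\delta-\mu)x-\delta C^{\mathsf s}+\Lambda(w)\big[(1+k(y))x-C^{\mathsf s}\big], \tag{3.1}
$$
$$
u(x,y,w)=\sup_\theta\,\mathbb E\Big[-\int_0^\theta e^{-\tilde h(t)}f(X_t^0,y,W_t)\,dt\Big],
$$
where $\theta\le\infty$ ranges over stopping times. Write
$$
\mathcal L=\tfrac12\sigma^2x^2\partial_{xx}+\mu x\partial_x+\tfrac12\Delta_w+\sigma x\,\rho\cdot\nabla_w\partial_x-\delta .
$$
For $\lambda\ge0$, let $n_\lambda>1$ be the positive root of $\frac12\sigma^2l(l-1)+\mu l=\delta+\lambda$, and put
$$
G_\lambda(y)=\frac{n_\lambda C^{\mathsf s}}{(n_\lambda-1)\big(1+\frac{\lambda k(y)}{\delta+\lambda-\mu}\big)} .
$$
The thresholds of [14] are $G_0$ and $G_\lambda$. The next result is preparatory. It rests on the standard link between singular control and stopping; see Baldursson and Karatzas [4].

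**Proposition 3.1.** *For each $y$, the function $u$ belongs to $W^{2,m}_{\rm loc}$ in $(x,w)$ for all $m<\infty$, and*
$$
(\mathcal L-\Lambda)u=f\mathbf 1_{\{u>0\}}\le f\quad\text{a.e.},\qquad 0<u+(1+k)x-C^{\mathsf s}\le(1+k)x. \tag{3.2}
$$
*We have $\{u=0\}=\{x\ge G(y,w)\}$, where $G_{\sup\Lambda}(y)\le G(y,w)\le G_0$. With $M=L(1+k(y))/(\delta-\mu)$,*
$$
G(y,w+v)\ge e^{-M|v|}G(y,w)\qquad\text{if } v_1\ge 0. \tag{3.3}
$$
*Moreover,*
$$
V(x,y,w)=\frac x\gamma(1-e^{-\gamma y})-C^{\mathsf s}y+\int_0^yu(xe^{-\gamma l},y-l,w)\,dl. \tag{3.4}
$$
*An optimal strategy is $\xi^*_t=\operatorname{Leb}\{l\in[0,y):\theta_l^*<t\}$, where $\theta^*_l=\inf\{t\ge0:X^0_te^{-\gamma l}\ge G(y-l,W_t)\}$.*

*Proof.* (i) Since $-f\le(\delta+\Lambda)C^{\mathsf s}$, we have $0\le u\le C^{\mathsf s}$. Since $\delta>\mu$, the variable $\sup_te^{-\delta t}X_t^0$ is integrable, and Itô's formula gives $\mathbb E\int_0^\infty e^{-\tilde h}(\delta-\mu+\Lambda)X^0dt=x$. The choice $\theta=\infty$ thus gives $u>C^{\mathsf s}-(1+k)x$.

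On a ball in the variables $(\log x,w)$, the variational inequality with zero boundary data has a $W^{2,m}$ solution [5, Ch. 3]. By the Itô–Krylov formula [15, §2.10], it is the value of the problem stopped on leaving the ball. These values increase to $u$, and interior estimates give (3.2). The same formula shows that the first entry into $\{u=0\}$ is optimal. It also shows that $u\le\bar u$ for every bounded $\bar u\ge0$ of the same regularity with $(\mathcal L-\Lambda)\bar u\le f$.

(ii) By this comparison and the positivity of $u+(1+k)x-C^{\mathsf s}$, raising $\Lambda$ lowers $u$. For $\Lambda\equiv\lambda$ the problem is a perpetual call with threshold $G_\lambda(y)$. As $u$ is non-increasing in $x$ and $y$, the threshold $G$ exists, obeys the stated bounds, and is non-increasing in $y$.

Let $v_1\geq 0$, $\bar x=xe^{-M|v|}$ and $\bar u(x,w)=u(\bar x,y,w+v)$. By (2.1) and (3.2),
$$
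(\mathcal L-\Lambda(w))\bar u\le f(\bar x,y,w)+L|v|(1+k)\bar x\le f(x,y,w).
$$
Hence $\bar u\ge u$, which gives (3.3).

(iii) For $\xi\in\mathcal A(y)$ put $\theta_l=\inf\{t:\xi_t>l\}$. We have $Ke^{-\gamma\xi}(y-\xi)=\int_\xi^yk(y-l)e^{-\gamma l}dl$. A change of variables, Fubini's theorem and Itô's formula then give
$$
J(\xi)=\int_0^y\Big(xe^{-\gamma l}-C^{\mathsf s}-\mathbb E\int_0^{\theta_l}e^{-\tilde h(t)}f(X_t^0e^{-\gamma l},y-l,W_t)\,dt\Big)dl .
$$
This is at most the right side of (3.4). The times $\theta_l^*$ are non-decreasing in $l$, so on each path they are the passage times of $\xi^*$ for almost every $l$. Thus $\xi^*$ gives equality. ∎

**Remark 3.2.** By (3.4), $V$ is continuous in $w$. For $y>0$ and small $x$, the function in [14, Theorem 3.1] takes one positive value for $w\ge b$ and one negative value for $w<b$. It therefore differs from $V$. The verification argument in [14] applies Itô's formula across this discontinuity.

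### 3.1 The free boundary at a jump of the source

We now consider a general local problem in $\mathbb R^n$, $n\ge2$, and write $z=(z',z_n)$. Let a $C^{1,\alpha}$ hypersurface $\Sigma$, with $0<\alpha<1$, divide an open set $\mathcal O$ into two sides $\mathcal O_\pm$. Let $u\ge0$ belong to $W^{2,m}_{\rm loc}(\mathcal O)$ for all $m<\infty$ and solve
$$
\operatorname{tr}(AD^2u)+\mathbf b\cdot\nabla u-\mathbf c\,u=\big(f_+\mathbf 1_{\mathcal O_+}+f_-\mathbf 1_{\mathcal O_-}\big)\mathbf 1_{\{u>0\}}\quad\text{a.e.} \tag{3.5}
$$
Here $A\in C^\alpha$ is symmetric and uniformly elliptic, $\mathbf b$ and $\mathbf c$ are bounded and measurable, and $f_\pm\in C^\alpha(\mathcal O)$. Put $\Gamma=\partial\{u>0\}\cap\mathcal O$.

Take a point of $\Gamma\cap\Sigma$. After an affine change of variables it is the origin, $A(0)=I$, and $e_n$ is the normal to $\Sigma$ pointing into $\mathcal O_+$. Assume that
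$$
0<p:=f_+(0)<q:=f_-(0),
$$
and define
$$
\kappa=\frac1\pi\Big(\frac1p-\frac1q\Big),\qquad \Theta(s)=ps^+-qs^-,\qquad u_r(z)=\frac{u(rz)}{r^2}.
$$

We say that the origin is a *point of power contact* if, for some $C,\beta'>0$, near the origin $u>0$ on one of the two sets $\{\pm z_n>C|z|^{1+\beta'}\}$ and $u=0$ on the other.

We say that it is a *logarithmic point* if there are a unit vector $e\in\mathbb R^{n-1}$ and $C>0$ such that, near the origin,
$$
\Theta(z_n)-\frac{e\cdot z'}{\kappa\log(1/|z|)}\quad
\begin{cases}>C|z|\log^{-3/2}(1/|z|)&\text{implies } u(z)>0,\\[2pt] <-C|z|\log^{-3/2}(1/|z|)&\text{implies } u(z)=0.\end{cases} \tag{3.6}
$$

Our main result is the following. Its proof is given in Appendix A.

**Theorem 3.3.** *Under these assumptions, $u_r$ converges in $C^1_{\rm loc}(\mathbb R^n)$ as $r\downarrow0$. The limit has exactly one of the forms*
$$
{\rm(I)}\ \ \tfrac p2(z_n^+)^2,\qquad{\rm(II)}\ \ \tfrac q2(z_n^-)^2,\qquad{\rm(III)}\ \ P(z)+\tfrac{q-p}2(z_n^-)^2,
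$$
*where $P\ge0$ is a quadratic form with $\Delta P=p$. Moreover:*

*(a) In case (I), the origin is a point of power contact or a logarithmic point. In case (II), it is a point of power contact. In case (III), the set $\{u=0\}$ has zero density at the origin.*

*(b) In case (I), $\Gamma$ is a $C^1$ hypersurface near the origin, and its normal has modulus of continuity $C/\log(1/r)$. All nearby points of $\Gamma\cap\Sigma$ are of type (I).*

*(c) Near a logarithmic point, $\Gamma\cap\Sigma$ is a $C^1$ manifold of dimension $n-2$ consisting of logarithmic points.*

By (3.6), the order of the modulus in (b) cannot be improved at any logarithmic point.

### 3.2 The selling boundary at the distress threshold

Fix $y>0$ and $\bar w$ with $\bar w_1=b$, and put $x_*=G(y,\bar w)$. Let $p$ and $q$ be the values of (3.1) at $(x_*,y,\bar w)$ with $\Lambda$ replaced by $\Lambda_+$ and by $\Lambda_-$, respectively. Since $u(x_*,y,\bar w)=0$, (3.2) gives $q>p$.

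**Theorem 3.4.** *Suppose that $p>0$. Then the restriction of $G(y,\cdot)$ to $\{w_1=b\}$ is differentiable at $\bar w$. Define $\varsigma>0$ by*
$$
\varsigma^2=\sigma^2(1-|\rho|^2)+\sum_{i=2}^d\big(\sigma\rho_i-\partial_{w_i}\log G(y,\bar w)\big)^2 .
$$
*Then, as $\varepsilon\to0$,*
$$
\log\frac{G(y,\bar w+\varepsilon e_1)}{G(y,\bar w)}=\frac{\varsigma(q-p)}{\pi}\Big(\frac{\varepsilon^+}{q}-\frac{\varepsilon^-}{p}\Big)\log\frac1{|\varepsilon|}+O\Big(|\varepsilon|\log^{1/2}\frac1{|\varepsilon|}\Big). \tag{3.7}
$$
*If $\Lambda_+\equiv0$, the hypothesis $p>0$ holds whenever $\rho_1<1/2$. It also holds, for every $|\rho|<1$, whenever $G_{\sup\Lambda}(y)>\delta C^{\mathsf s}/(\delta-\mu)$, which is the case if $\sup\Lambda$ is small enough.*

In the model of [14], $\varsigma=\sigma\sqrt{1-\rho^2}$. When $p>0$, the selling price is therefore continuous at $b$ but not Lipschitz. A small downgrade moves it asymptotically $q/p$ times as far as an equal upgrade.

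*Proof.* (i) *The point is logarithmic.* Put $n=d+1$, $s=\log(x/x_*)$ and
$$
z_1=\sqrt2\,\frac{s-\sigma\rho\cdot(w-\bar w)}{\sigma\sqrt{1-|\rho|^2}},\qquad z_i=\sqrt2\,(w_i-\bar w_i)\ \ (2\le i\le d),\qquad z_n=\sqrt2\,(w_1-b).
$$
Then $\mathcal L=\Delta+\mathbf b\cdot\nabla-\delta$ with $\mathbf b$ constant, and Theorem 3.3 applies at the origin. By (3.3), $u$ vanishes on the cone $\{s\ge M|w-\bar w|,\ w_1\le b\}$. This excludes case (III).

The function $h=-\partial_{z_1}u$ is non-negative. Since $\Lambda$ does not depend on $z_1$, we have $(\mathcal L-\Lambda)h=-\partial_{z_1}f<0$ in $\{u>0\}$. Hence $h>0$ there.

Suppose that the origin is a point of power contact. Then $\{u>0\}$ contains a $C^{1,\beta'}$ domain with the origin on its boundary and inner normal $\nu=\pm e_n$. Hopf's lemma holds in such domains for uniformly elliptic non-divergence operators with bounded coefficients [3]. It gives $h(r\nu)\ge cr$ for small $r$. But $h(r\nu)/r=-\partial_{z_1}u_r(\nu)\to0$, because the blow-up depends only on $z_n$. This contradiction shows that (3.6) holds.

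(ii) *The expansion.* Write $e=(e^1,\dots,e^d)$ and $\ell=e^1/(\sigma\sqrt{1-|\rho|^2})$. The graph of $s(w)=\log(G(y,w)/x_*)$ lies in $\Gamma$, and $s$ is Lipschitz on $\{w_1=b\}$ by (3.3). On that hyperplane, (3.6) gives
$$
\ell\,s(w)+\sum_{i\ge2}(e^i-\ell\sigma\rho_i)(w_i-\bar w_i)=o(|w-\bar w|).
$$
If $\ell=0$, this forces $e=0$. Thus $\ell\ne0$, and $\ell>0$ because $u$ vanishes on the positive $z_1$-axis. Differentiability follows, with $e^i=\ell(\sigma\rho_i-\partial_{w_i}s)$ for $i\ge2$. Since $|e|=1$, we get $\ell=1/\varsigma$.

Near the origin, the negative $z_1$-axis lies in $\{u>0\}$. By (3.6), the positive axis lies in the interior of $\{u=0\}$. Hence $s_\varepsilon:=s(\bar w+\varepsilon e_1)\to0$. At the corresponding point $z\in\Gamma$ we have $|z|\asymp|s_\varepsilon|+|\varepsilon|$ and
$$
\Theta(\varepsilon)=\frac{s_\varepsilon-\sigma\rho_1\varepsilon}{\kappa\varsigma\log(1/|z|)}+O\big(|z|\log^{-3/2}(1/|z|)\big).
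$$
It follows that $|z|\asymp|s_\varepsilon|$ and
$$
s_\varepsilon=\kappa\varsigma\,\Theta(\varepsilon)\log(1/|s_\varepsilon|)\big[1+O(\log^{-1/2}(1/|s_\varepsilon|))\big].
$$
In particular $\log(1/|s_\varepsilon|)=\log(1/|\varepsilon|)+O(\log\log(1/|\varepsilon|))$, and (3.7) follows.

(iii) *Positivity of $p$.* Let $\Lambda_+\equiv0$, so that $p=(\delta-\mu)x_*-\delta C^{\mathsf s}$. The second criterion follows from $x_*\ge G_{\sup\Lambda}(y)$. It holds for small intensities because $\delta>\mu n_0$, which is equivalent to $G_0>\delta C^{\mathsf s}/(\delta-\mu)$.

Now let $\rho_1<1/2$ and suppose that $p\le0$. Put $\hat u=e^{\mathbf b\cdot z/2}u$ and $c_0=\delta+|\mathbf b|^2/4$. Then $(\Delta-c_0)\hat u\le e^{\mathbf b\cdot z/2}f$ in $\{z_n>0\}$. The right side is negative in the wedge $\{s<0,\ z_n>0\}$, so $\hat u>0$ there.

This wedge has opening $\arccos\rho_1>\pi/3$. Its positive homogeneous harmonic function with zero boundary values therefore has degree less than $3$. Choose a smooth spherical domain compactly contained in the wedge whose corresponding degree $\nu_0$ is still less than $3$. Let $\chi$ be its positive first Dirichlet eigenfunction. For $\nu_0<\nu_1<3$, the function $|z|^{\nu_1}\chi(z/|z|)$ is a subsolution of $\Delta-c_0$ near the origin. By the maximum principle, $\hat u$ dominates a positive multiple of it there. Thus
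$$
I(r):=r^{-n-1}\int_{\partial B_r\cap\{z_n>0\}}z_n\hat u\ \ge\ cr^{\nu_1-1}.
$$
On the other hand, $\Delta\hat u\le C|z|$ in the upper half-ball and $\hat u\ge0$ on its base. Green's identity gives
$$
I'(r)\le r^{-n-1}\int_{B_r\cap\{z_n>0\}}z_n\Delta\hat u\le Cr.
$$
Since $\hat u$ and $\nabla\hat u$ vanish at the origin, $I(0+)=0$. Hence $I(r)\le Cr^2$, which contradicts $\nu_1<3$. ∎

## 4 An explicit example

The classical hodograph method of seepage theory [18] gives a solution that joins the profiles (I) and (II).

**Proposition 4.1.** *Let $0<p<q$. There is a non-negative $u\in C^{1,1}(\mathbb R^2)$ with $\Delta u=(p\mathbf 1_{\{z_2>0\}}+q\mathbf 1_{\{z_2<0\}})\mathbf 1_{\{u>0\}}$ and*
$$
\{u>0\}=\Omega:=\big\{z_1<-\kappa\,\Theta(z_2)\log|\Theta(z_2)|\big\}.
$$
*The origin is a logarithmic point, and $u_R\to\frac q2(z_2^-)^2$ locally uniformly as $R\to\infty$.*

*Proof.* On the closed upper half-plane let $Z(\zeta)=\zeta(i/p-\kappa\log\zeta)$. Since $\operatorname{Im}Z'=1/p-\kappa\arg\zeta\ge1/q$, we have $|Z(\zeta)-Z(\tilde\zeta)|\ge|\zeta-\tilde\zeta|/q$. For real $\zeta$,
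$$
Z(\zeta)=-\kappa\zeta\log|\zeta|+i\,\Theta^{-1}(\zeta),
$$
and $Z(i)$ is a negative real number. So $Z$ maps the upper half-plane conformally onto $\Omega$, with a Lipschitz inverse $\zeta(z)$.

Let $H$ be a primitive of $\operatorname{Im}(\zeta\,dz)$. It is harmonic. Put $u=\int_0^{z_2}\Theta-H$ in $\Omega$. Then $\nabla u=(-\operatorname{Im}\zeta,\ \Theta(z_2)-\operatorname{Re}\zeta)$ is Lipschitz and vanishes on $\partial\Omega$. Choose the constant in $H$ so that $u=0$ on $\partial\Omega$, and extend $u$ by zero. As $\partial_1u<0$ in $\Omega$, we have $u>0$ there.

The formula for $\Omega$ gives (3.6). The sets $\Omega/R$ converge to $\{z_2<0\}$. So every limit of $u_R$ vanishes above the axis and solves $\Delta u=q$ below it, with zero Cauchy data. This identifies the limit. ∎

The vertical axis meets $\partial\Omega$ three times, at $\Theta(z_2)=0,\pm1$. Hence there are solutions arbitrarily close to the profile (II) in $B_1$ whose free boundary in $B_{1/2}$ is not a graph over the interface. For a constant source this is impossible [9].

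## A Appendix: Proof of Theorem 3.3

We use the Harnack inequality, the interior $W^{2,m}$ estimates and the Aleksandrov maximum principle from [12, Ch. 9].

***Step (i).- Rescaling.*** Both $u$ and $\nabla u$ vanish on $\{u=0\}$. So near the origin $\operatorname{tr}(AD^2u)=\tilde f\mathbf 1_{\{u>0\}}$, with $\tilde f$ between two positive constants. The Harnack inequality, and the maximum principle for $u-c|z-\bar z|^2$ in $\{u>0\}$, give
$$
\sup_{B_r(\bar z)}u\le Cr^2\quad(\bar z\in\Gamma),\qquad \sup_{B_r(\bar z)}u\ge cr^2\quad(\bar z\in\overline{\{u>0\}}). \tag{A.1}
$$

We shall also rescale at points $\bar z\in\Gamma$ near the origin that need not lie on $\Sigma$. Choose affine coordinates centred at $\bar z$ in which $A(\bar z)=I$ and a nearest point of $\Sigma$ is $\bar te_n$, with $e_n$ the normal there into $\mathcal O_+$. They can be chosen to tend to the original coordinates as $\bar z\to0$. In these coordinates $p,q$ denote $f_\pm(\bar z)$, and at scale $r$ we put
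$$
t=\bar t/r,\qquad f_t(s)=p\mathbf 1_{\{s>t\}}+q\mathbf 1_{\{s<t\}},\qquad\Theta_t(s)=\int_0^sf_t .
$$

By (A.1), $u_r$ is bounded in $W^{2,m}(B_R)$ for all $m$ and $R$. The sides of $\Sigma/r$ and those of $\{z_n=t\}$ differ in $B_R$ by a set of measure at most $C_Rr^\alpha$. Therefore, with $\beta=\alpha/(4n)$,
$$
\Delta u_r=f_t(z_n)\mathbf 1_{\{u_r>0\}}+E_r,\qquad\|E_r\|_{L^n(B_R)}\le C_Rr^{4\beta}. \tag{A.2}
$$
All constants are uniform in $\bar z$.

***Step (ii).- Classification and uniqueness of blow-ups.*** Here $\bar z=0$ and $t=0$. Let
$$
\mathcal E(v)=\int_{B_1}\big(|\nabla v|^2+2f_0v\big)-2\int_{\partial B_1}v^2,\qquad\dot u_r=z\cdot\nabla u_r-2u_r .
$$
Since $\dot u_r=0$ on $\{u_r=0\}$, integration by parts gives
$$
r\frac{d}{dr}\mathcal E(u_r)=2\int_{\partial B_1}\dot u_r^2-2\int_{B_1}E_r\dot u_r\ \ge\ 2\int_{\partial B_1}\dot u_r^2-Cr^{4\beta}.
$$
Thus $\mathcal E(u_r)$ has a finite limit $\mathcal E_0$, and $\mathcal E(u_r)\ge\mathcal E_0-Cr^{4\beta}$. Also $\int_{\partial B_1}\dot u_r^2$ is integrable against $dr/r$ near zero. So every subsequential $C^1_{\rm loc}$ limit $u_0$ is homogeneous of degree two. It is nonzero by (A.1). It solves $\Delta u_0=f_0\mathbf 1_{\{u_0>0\}}$, by (A.2) and because $D^2u_0=0$ a.e. on $\{u_0=0\}$.

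Suppose first that $\{u_0=0\}$ is a null set. Then $P=u_0-\frac{q-p}2(z_n^-)^2$ is homogeneous with $\Delta P=p$, so it is a quadratic form. It is non-negative on a half-space, hence everywhere. This is case (III).

Suppose now that $\{u_0=0\}$ has positive measure. For $e\perp e_n$, the function $h=\partial_eu_0$ is homogeneous of degree one and harmonic in $\{u_0>0\}\supset\{h\ne0\}$. On the unit sphere, each nonzero part $h^\pm$ therefore has Rayleigh quotient $n-1$. By the spherical Faber–Krahn inequality [22], an open set with first Dirichlet eigenvalue at most $n-1$ has at least half the measure of the sphere. Hence $h$ cannot change sign.

As this holds for every $e\perp e_n$, all nonzero values of $\nabla'u_0$ lie on one ray. After a rotation, $u_0$ depends only on $(z_1,z_n)$ and $h=\partial_1u_0\ge0$.

Assume that $h\not\equiv0$. In the $(z_1,z_n)$-plane, each component of $\{h>0\}$ is a half-plane on which $h$ is linear. There is only one, since $\{u_0=0\}$ has positive measure. So $h=(v\cdot z)^+$ for some $v\ne0$. On $\{v\cdot z=0\}$ we have $u_0=0$, because $h$ is not harmonic near those points.

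- If $v_1=0$, then $u_0$ is affine and nonconstant on some whole line, which contradicts $u_0\ge0$.
- If $v_1\ne0$, then $u_0=(v\cdot z)^2/(2v_1)$ on $\{v\cdot z>0\}$. This set meets both sides of the interface, which contradicts $p\ne q$.

Thus $u_0$ depends only on $z_n$, and it is of type (I) or (II).

The limit points of the continuous, precompact curve $r\mapsto u_r$ form a connected set. The profiles (I) and (II) are isolated in our list, so each is the only limit when it occurs.

Let $u_0$ be a limit of type (III), and put $D_r=u_r-u_0$. Then $\mathcal E(u_0)=\mathcal E_0$ and $D_r\Delta D_r=f_0u_0\mathbf 1_{\{u_r=0\}}+D_rE_r$. Using $\Delta u_0=f_0$ and the homogeneity of $u_0$, we get
$$
\frac r2\frac d{dr}\int_{\partial B_1}D_r^2=\mathcal E(u_r)-\mathcal E(u_0)+\int_{B_1}D_r\Delta D_r\ge-Cr^{4\beta}.
$$
So $\int_{\partial B_1}D_r^2$ has a limit, which is zero along a subsequence. This proves uniqueness. As $u_0>0$ a.e., the contact set has zero density in this case.

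***Step (iii).- Location of a flat free boundary.*** In this step and the next, $p$ and $q$ are positive numbers in either order, and constants do not depend on $t$. For $g\in\mathbb R$ define the one-dimensional solutions
$$
\Phi_g(z)=\int_g^{z_n}(z_n-s)f_t(s)\,ds,\qquad\phi_g=\Phi_g\mathbf 1_{\{z_n>g\}} .
$$
With $\underline f=\min\{p,q\}$, we have $\Delta\Phi_g=f_t$ and $\Phi_g\ge\frac12\underline f\,(z_n-g)^2$.

**Lemma A.1.** *Let $v\ge0$ solve $\Delta v=f_t(z_n)\mathbf 1_{\{v>0\}}$ in the ball of radius $\ell$ centred at $(\bar z',g)$, and let $|v-\phi_g|\le\epsilon\ell^2$ there. If $\epsilon$ is small and $N=64n/\underline f$, then $\phi_{g+N\epsilon\ell}\le v\le\phi_{g-N\epsilon\ell}$ in the concentric ball of radius $\ell/2$.*

*Proof.* Translation and scaling only change $t$. So we may assume that the ball is $B_1$ and that $|v-\phi_0|\le\epsilon$. Fix $\hat z\in B_{1/2}$. For $g$ with $(\hat z',g)\in B_{3/4}$, consider the harmonic polynomial
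$$
S=16\epsilon\big(|z'-\hat z'|^2-(n-1)(z_n-g)^2\big).
$$
Then $S+16n\epsilon(z_n-g)^2$ is non-negative everywhere and at least $\epsilon$ on $\partial B_1$. Also $S(\hat z)\le0$.

Take first $g=\min\{\hat z_n,-N\epsilon\}$. In $B_1$ we have $\Phi_g-\phi_0\ge16n\epsilon(z_n-g)^2$. For $z_n\le0$ this holds because $\epsilon$ is small. For $z_n>0$ it follows from $\Phi_g-\Phi_0\ge\frac12\underline f|g|(z_n-g)$ and $z_n-g\le2$.

So $\Phi_g+S$ is non-negative and dominates $v$ on $\partial B_1$. Wherever $v$ exceeds it, $v$ is positive and the difference is harmonic. Hence $v\le\Phi_g+S$ in $B_1$. At $\hat z$ this gives the upper bound.

Take next $g=N\epsilon$. In $B_1\cap\{z_n>g\}$ we have $\phi_0-\Phi_g\ge\underline f\,g(z_n-g)\ge16n\epsilon(z_n-g)^2$. So $\Phi_g-S\le v$ on the curved boundary of this set. On its flat boundary, $\Phi_g-S\le0\le v$. Since $\Delta(\Phi_g-S)\ge\Delta v$, the lower bound follows. ∎

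The next lemma improves the precision from $\epsilon$ to $\epsilon^{3/2}$.

**Lemma A.2.** *Suppose that $\|u_r-\phi_0\|_{L^\infty(B_8)}+r^\beta\le\epsilon$, with $\epsilon$ small. There is a harmonic function $H$ in $B_3$, odd in $z_n$, with $|H|\le C\epsilon$ and*
$$
\big|u_r-\phi_0+H\mathbf 1_{\{z_n>0\}}\big|\le C\epsilon^2\quad\text{in }B_3. \tag{A.3}
$$
*In $B_1$, we have $u_r>0$ where $\Theta_t(z_n)>\partial_nH(z',0)+C\epsilon^{3/2}$, and $u_r=0$ where $\Theta_t(z_n)<\partial_nH(z',0)-C\epsilon^{3/2}$.*

*Proof.* Let $v\ge0$ solve $\Delta v=f_t\mathbf 1_{\{v>0\}}$ in $B_8$ with boundary values $u_r$. We have $\Delta(u_r-v)\ge E_r$ on $\{u_r>v\}$ and $\Delta(v-u_r)\ge-E_r$ on $\{v>u_r\}$. The Aleksandrov principle and (A.2) give $|u_r-v|\le C\epsilon^4$. By Lemma A.1,
$$
\phi_{g_1}\le v\le\phi_{-g_1}\quad\text{in }B_4,\qquad g_1=C\epsilon. \tag{A.4}
$$
Thus $\phi_0-v$ is harmonic in $B_4\cap\{z_n>g_1\}$, and it is $O(\epsilon^2)$ in the rest of $B_4$.

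In the half-ball $B_{7/2}(g_1e_n)\cap\{z_n>g_1\}$, let $H_1$ be the bounded harmonic function equal to $\phi_0-v$ on the curved boundary and to zero on the base. Then $|H_1|\le C\epsilon$ and $|H_1-(\phi_0-v)|\le C\epsilon^2$. Extend $H_1$ by odd reflection and put $H=H_1(\cdot+g_1e_n)$. Gradient estimates give $|H-H_1|\le C\epsilon^2$ and $|H|\le C\epsilon|z_n|$ in $B_3$. This proves (A.3) for $v$, and hence for $u_r$.

Fix $\hat z\in B_1$. Put $m=\partial_nH(\hat z',0)$ and $g=\Theta_t^{-1}(m)$, both of which are $O(\epsilon)$. Since $\Phi_g=\Phi_0-mz_n+O(\epsilon^2)$, we have $|\phi_g-\phi_0+mz_n^+|\le C\epsilon^2$. In the ball of radius $\ell=\sqrt\epsilon$ about $(\hat z',g)$, Taylor's formula gives $|H-mz_n|\le C\epsilon\ell^2$. Therefore $|v-\phi_g|\le C\epsilon\ell^2$ in that ball. A second use of Lemma A.1 yields
$$
\phi_{g+C\epsilon^{3/2}}\le v\le\phi_{g-C\epsilon^{3/2}}\quad\text{in }B_{\ell/2}(\hat z',g).
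$$

Combine this with (A.4), noting that $|g|+g_1\ll\ell$, and take $C'$ large. If $\hat z_n>g+C'\epsilon^{3/2}$, then $v(\hat z)\ge c\epsilon^3$, so $u_r(\hat z)>0$. If $\hat z_n<g-C'\epsilon^{3/2}$, then $v=0$ in $B_{\epsilon^{3/2}}(\hat z)$. There $u_r\le C\epsilon^4$, and (A.1) forces $u_r(\hat z)=0$. ∎

***Step (iv).- The equation for the slope.*** Let $c_n=\int_{\partial B_1\cap\{z_n>0\}}z_1^2z_n^2$. Define the slope, the remainder and the total error at scale $r$ by
$$
a(r)=-\frac1{c_n}\int_{\partial B_1}u_r\,z_nz'\in\mathbb R^{n-1},
$$
$$
\eta(r)=\big\|u_r-\phi_0+(a(r)\cdot z')z_n^+\big\|_{L^\infty(B_8)}+r^\beta,\qquad\epsilon(r)=|a(r)|+\eta(r).
$$
The linear functional defining $a$ takes the value $v$ on $\phi_0-(v\cdot z')z_n^+$.

**Lemma A.3.** *There is $\vartheta\in(0,1/4)$ with the following property. Put $T=\log(1/\vartheta)$, and write $a,\eta,\epsilon,t$ for the values at scale $r$. If $\epsilon$ is small, then*
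$$
\eta(\vartheta r)\le\tfrac14\eta+C\epsilon^{3/2}, \tag{A.5}
$$
$$
\big|a(\vartheta r)-a+\kappa T|a|a\big|\le C\epsilon\big(\eta+\epsilon^{3/2}+\min\{|t|,\epsilon\}\big). \tag{A.6}
$$
*Moreover, within $B_1$,*
$$
\{\Theta_t(z_n)-a\cdot z'>C(\eta+\epsilon^{3/2})\}\subset\{u_r>0\}\subset\{\Theta_t(z_n)-a\cdot z'\ge-C(\eta+\epsilon^{3/2})\}. \tag{A.7}
$$

*Proof.* Lemma A.2 applies with $32\epsilon$ in place of $\epsilon$. The odd harmonic function $\tilde H=H-(a\cdot z')z_n$ satisfies $|\tilde H|\le\eta+C\epsilon^2$ in $B_3$. The gradient estimate for $\tilde H$ then gives (A.7).

Since the origin is a free boundary point, Lemma A.2 gives $|\partial_n\tilde H(0)|=|\partial_nH(0)|\le C\epsilon^{3/2}$. By oddness, the quadratic Taylor term of $\tilde H$ has the form $(\tilde a\cdot z')z_n$. The remainder is $O((\eta+\epsilon^2)|z|^3)$ in $B_2$. Rescaling (A.3), with $\phi_0$ now taken at $t/\vartheta$, we obtain
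$$
\big|u_{\vartheta r}-\phi_0+((a+\tilde a)\cdot z')z_n^+\big|\le C\vartheta\eta+C_\vartheta\epsilon^{3/2}\quad\text{in }B_8,
$$
with $C$ independent of $\vartheta$. A bound of the same form follows for $|a(\vartheta r)-a-\tilde a|$. Hence $\eta(\vartheta r)\le(C\vartheta+\vartheta^\beta)\eta+C_\vartheta\epsilon^{3/2}$. Fixing $\vartheta$ small proves (A.5).

Let $\vartheta r\le\varrho\le r$ and $t'=\bar t/\varrho$. By scaling, (A.7) holds for $u_\varrho$ with $t'$ in place of $t$, the same $a$, and a larger constant. The components of $z_nz'$ are harmonic and homogeneous of degree two. Green's identity and (A.2) give
$$
-c_n\varrho\,a'(\varrho)=\int_{B_1}z_nz'\,\Delta u_\varrho=\int_{B_1}z_nz'f_{t'}(z_n)\big(\mathbf 1_{\{u_\varrho>0\}}-\mathbf 1_{\{z_n>0\}}\big)+O(\epsilon^4).
$$
The term that we subtracted integrates to zero, being odd in $z'$.

The last integrand is supported in $|z_n|\le C\epsilon$. By (A.7), replacing $\{u_\varrho>0\}$ with $\{\Theta_{t'}(z_n)>a\cdot z'\}$ costs $O(\epsilon(\eta+\epsilon^{3/2}))$. Replacing $B_1$ with the cylinder $\{|z'|<1\}$ then costs $O(\epsilon^4)$. Integrating in $z_n$, we find
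$$
c_n\varrho\,a'(\varrho)=\int_{|z'|<1}z'\,Q_{t'}(a\cdot z')\,dz'+O\big(\epsilon(\eta+\epsilon^{3/2})\big),\qquad Q_t(m):=\int_0^m\Theta_t^{-1}.
$$
Here
$$
|Q_t(m)-Q_0(m)|\le C|m|\min\{|t|,|m|\},\qquad Q_0(m)=\frac{(m^+)^2}{2p}+\frac{(m^-)^2}{2q}.
$$
By rotational symmetry,
$$
\int_{|z'|<1}z'Q_0(a\cdot z')\,dz'=\frac12\Big(\frac1p-\frac1q\Big)|a|a\int_{|z'|<1}(z_1^+)^3dz'.
$$
In terms of Euler's Gamma function,
$$
\int_{|z'|<1}(z_1^+)^3dz'=\frac{\pi^{n/2-1}}{2\,\Gamma(n/2+2)},\qquad c_n=\frac{\pi^{n/2}}{4\,\Gamma(n/2+2)} .
$$
Their ratio is $2/\pi$ in every dimension. Thus $\varrho\,a'(\varrho)=\kappa|a|a$, up to the error in (A.6). Integration against $d\varrho/\varrho$ completes the proof. ∎

From now on $r_j=\vartheta^jr_0$, and $a_j,\eta_j,\epsilon_j,t_j$ are the values at scale $r_j$.

***Step (v).- Proof of (a).*** Take $\bar z=0$, so that $t_j=0$. In case (II), reflect $z_n$. This exchanges $p$ and $q$, and makes $\kappa$ negative. In both cases (I) and (II) we then have $\epsilon_j\to0$.

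Suppose that $|a_j|<\eta_j$ for all large $j$. Then (A.5) gives $\eta_{j+1}\le\eta_j/2$ for large $j$. So $\epsilon_j\le Cr_j^{\beta'}$, where $\vartheta^{\beta'}=1/2$. By (A.7), the origin is a point of power contact.

Otherwise, $\eta_j\le|a_j|$ for arbitrarily large $j$. At such an index $a_j\ne0$, and (A.5)–(A.6) give
$$
|a_{j+1}|=|a_j|\big(1+O(|a_j|)\big),\qquad\eta_{j+1}\le\tfrac14\eta_j+C|a_j|^{3/2}.
$$
So the inequality $\eta_j\le|a_j|$ persists from some index on. The ratio $R_j=\eta_j/|a_j|^{3/2}$ then satisfies $R_{j+1}\le R_j/2+C$ and is bounded. Now (A.6) becomes
$$
a_{j+1}=(1-\kappa T|a_j|)\,a_j+O(|a_j|^{5/2}).
$$
Consequently
$$
\frac1{|a_{j+1}|}=\frac1{|a_j|}+\kappa T+O(|a_j|^{1/2}),\qquad\Big|\frac{a_{j+1}}{|a_{j+1}|}-\frac{a_j}{|a_j|}\Big|\le C|a_j|^{3/2}.
$$

If $\kappa<0$, the first relation contradicts $a_j\to0$. So in case (II) only power contact occurs.

If $\kappa>0$, it gives first $|a_j|\le C/j$, and then $1/|a_j|=\kappa Tj+O(\sqrt j)$. The second relation gives $a_j/|a_j|=e+O(j^{-1/2})$ for a unit vector $e$. Therefore
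$$
a_j=\frac{e}{\kappa Tj}+O(j^{-3/2}),\qquad\eta_j+\epsilon_j^{3/2}=O(j^{-3/2}).
$$
For $r_{j+1}\le|z|<r_j$ we have $Tj=\log(1/|z|)+O(1)$. Substitution in (A.7) gives (3.6).

***Step (vi).- Proof of (b).*** Assume that the origin is of type (I). Fix $\Xi>0$ with $\kappa T\Xi\ge2$ at all nearby centres $\bar z$. Put $\omega_j=\Xi/(j+j_0)$, with $j_0$ large. Next choose $r_0$ so small that $\epsilon(r_0)<\omega_0^{5/4}$ at the origin. By continuity, the same holds at every $\bar z\in\Gamma$ close enough to the origin. We follow such a centre through three ranges of scales.

*The interface passes very close to the centre.* Let $j_1\le\infty$ be the first index with $|t_j|>\omega_j^2$. We claim that
$$
|a_j|\le\omega_j,\qquad\eta_j\le\omega_j^{5/4}\qquad(j\le j_1). \tag{A.8}
$$
Assume this at some $j<j_1$. By (A.5), $\eta_{j+1}\le\frac14\omega_j^{5/4}+C\omega_j^{3/2}\le\omega_{j+1}^{5/4}$. The map $s\mapsto s-\kappa Ts^2$ is increasing on $[0,\omega_0]$, so (A.6) gives
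$$
|a_{j+1}|\le\omega_j-\kappa T\omega_j^2+C\omega_j^{9/4}\le\omega_j-\omega_j^2/\Xi\le\omega_{j+1}.
$$
This proves (A.8). If $\bar z\in\Sigma$, then $j_1=\infty$, and $\bar z$ is of type (I).

*The interface leaves the ball.* Let $j_1<\infty$, and let $j_2$ be the first index with $|t_j|\ge8$. Then $j_2-j_1\le C\log(1/\omega_{j_1})$. As long as $|a_j|\le2\omega_{j_1}$ and $\eta_j\le\omega_{j_1}$, (A.5) preserves the second bound, and (A.6) gives $|a_{j+1}-a_j|\le C\omega_{j_1}^2$. For $j_0$ large, both bounds therefore hold up to $j_2$, and $\omega_{j_1}\le2\omega_{j_2}$.

*The interface is outside the ball.* For $j\ge j_2$, $f_t$ equals a constant $\bar f$ in $B_8$. Lemma A.3 then holds in every rotated frame. Rotating $e_n$ to the direction of $(-a/\bar f,1)$ changes $\phi_0$ into $\phi_0-(a\cdot z')z_n^+ +O(|a|^2)$. So the total error in the new frame is at most $C_1(\eta+|a|^2)$.

Fix $i$ with $C_14^{-i}\le1/4$. By Lemma A.3, $\eta_{j+i}\le4^{-i}\epsilon_j+C\epsilon_j^{3/2}$ and $|a_{j+i}|\le2\epsilon_j$. Thus $i$ steps followed by a rotation of angle $O(\epsilon_j)$ halve the total error. On repeating this, the errors and the angles decay geometrically.

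In all three ranges, the total error at step $j$ is at most $C\omega_j$. The current vertical direction also lies within $C\omega_j$ of its limit. Now use (A.7) and return to the original coordinates. For every $\bar z\in\Gamma$ near the origin we obtain a unit vector $\nu(\bar z)$ such that, in $B_r(\bar z)$,
$$
u>0\ \text{ if }\ (z-\bar z)\cdot\nu(\bar z)>r\varpi(r),\qquad u=0\ \text{ if }\ (z-\bar z)\cdot\nu(\bar z)<-r\varpi(r). \tag{A.9}
$$
Here $\varpi(r)=C/\log(1/r)$, and (A.9) holds for all $r$ below a fixed radius.

Comparing (A.9) at two points $\bar z,\hat z$ with $r=2|\bar z-\hat z|$ gives $|\nu(\bar z)-\nu(\hat z)|\le C\varpi(r)$. It follows from (A.9) that, in a small cylinder about the origin, each vertical line meets $\Gamma$ exactly once. The resulting graph is differentiable with normal $\nu$, again by (A.9). This proves (b).

***Step (vii).- Proof of (c).*** A logarithmic point is not a point of power contact, so Step (v) gives $\eta_j/|a_j|\to0$ there. In Step (vi) we may therefore choose $r_0$ so that also $\eta(r_0)<|a(r_0)|/2$ at the origin.

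At nearby points of $\Gamma\cap\Sigma$ we then have $\eta_0\le|a_0|$, with $|a_0|$ bounded away from zero, and (A.8) holds for all $j$. The second alternative of Step (v) applies from $j=0$, with uniform constants. So (3.6) holds uniformly at these points.

On $\Sigma$ we have $|z_n|\le C|z|^{1+\alpha}$ in the coordinates of each such point. Hence (3.6), read in a fixed chart of $\Sigma$, gives (A.9) in dimension $n-1$ with $\varpi(r)=C\log^{-1/2}(1/r)$. The last argument of Step (vi) shows that $\Gamma\cap\Sigma$ is a $C^1$ hypersurface of $\Sigma$, or a single point if $n=2$. ∎
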